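# Optimal Escape Risk and the Exact Ultimate Bound for Tracking Control of Stochastic Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neural adaptive controller is valid only while the state stays in a compact set, and non-vanishing noise can drive the state out of that set. This paper determines how small the escape risk can be made. The plants are fully actuated Itô systems with locally Lipschitz coefficients, a bounded Lipschitz reference and noise intensity, and possibly degenerate diffusion.

For large saturation levels and any horizon, the least risk over all causal controllers is bounded from both sides by one formula, up to an arbitrarily small change of the tube radius and an explicit remainder. The formula is a minimum over paths, computed from a Hamilton–Jacobi equation in which the drift does not appear. It identifies exactly the smallest almost sure ultimate bound achievable with inputs of size $\kappa\log t$, whenever that bound lies inside the design domain.

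One switching controller, built on a dictionary of deep neural networks, attains this bound and never leaves the domain. It needs no model of the drift or diffusion. It does need the reference in advance, together with a signal that drives the time variation of the noise, and it may exceed the input budget during a finite transient. If the noise is nondegenerate in one fixed direction, no input of order $o(\log t)$ confines the error. This disproves the all-time escape-risk bound of Akbari, Nino, Patil, and Dixon.

## I. Introduction

Neural networks are a standard way to compensate for uncertainty in stochastic control. A network approximates only on a compact set, so its guarantees depend on the state remaining there. To see the difficulty, consider

$$\mathrm dx=\big(f(x)+g_1(x)u\big)\,\mathrm dt+g_2(x)\Sigma(t)\,\mathrm d\omega .\tag{1}$$

If the noise vanishes at the target, a Lyapunov function can be a supermartingale, and it then bounds the exit probability for all time [2], [3]. Otherwise the usual inequality $\mathcal LV\le-c_1V+c_2$ controls $V$ at each instant, but not its supremum over all time.

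Akbari, Nino, Patil, and Dixon [1] singled out this problem. They designed Lyapunov-based deep neural networks (Lb-DNNs) for unknown drift and diffusion, and sought a certificate for the risk of escape under non-vanishing noise. Three gaps remain.

- *The proposed certificate does not hold.* Take $\mathrm dz=-z\,\mathrm dt+\sigma\,\mathrm d\omega$, $z(0)=0$, and $V=z^2$. Lemma 1 of [1], with $\lambda=m=1$, gives $\mathrm P(\sup_tV\ge1)\le\sigma^2/2$. The true probability is one for every $\sigma\neq0$. Corollary 1 below shows that no other bounded controller can repair the claim.
- *The necessary input size is not known.* Barrier feedback confines a known plant with probability one, using inputs that diverge at the boundary [4]–[6]. Finite-horizon estimates are available for a given closed loop [3], [7], [8]. These results do not identify the least input that a given tube requires.
- *Optimal escape theory treats one escape of a known plant.* The closest works are those of Fleming and Tsai [9], Dupuis and Kushner [10], Dupuis and McEneaney [11], and Boué and Dupuis [12]. They express small-noise escape exponents through differential games, and [12] allows degenerate noise. In tracking, the reference moves slowly compared with an escape and the horizon is unlimited. Example 3 shows that the worst frozen-time problem can then underestimate the answer by an arbitrarily large factor.

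The contributions, under Assumptions 1 and 2 below, are as follows.

1. Theorem 1 bounds the optimal escape risk from both sides, for large saturation levels and arbitrary horizons.
2. Theorem 2(i) gives a limit $\chi^*(\kappa)$ on the ultimate bound inside the design domain. It applies to every controller with inputs of size $\kappa\log t$, including those that know the plant. For periodic problems, $\chi^*(\kappa)$ is a mountain-pass value (Corollary 2).
3. Theorem 2(ii) attains that limit without knowing $f$ or $g_2$, and with zero risk of leaving the design domain. It also requires Assumption 3 on the time variation of $\Sigma$. The controller proves attainability; no bound on its transient or computational cost is claimed.

Several ideas are borrowed. The game exponent for a single escape is of the kind studied in [9]–[12]. The series criterion resembles Hajek's criterion for annealing [13]. Sampled feedback from an inf-convolution follows [14], and switching through a countable list follows [15], [16].

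## II. Notation

The Euclidean norm is $|\cdot|$, and $r\wedge s=\min(r,s)$. The order on symmetric matrices is $\preceq$, and $g^+=g^\top(gg^\top)^{-1}$. The filtration $\mathbb F_t$ satisfies the usual conditions, and $\omega$ is a standard $\mathbb F_t$-Wiener process. The letters $C,c$ denote positive constants that may change from line to line.

### A. Deep Neural Network Model

A DNN is a feedforward ReLU network with rational weights. There are countably many DNNs, and each is Lipschitz. They approximate every continuous map uniformly on compact sets [17].

### B. Viscosity Solutions

The following standard facts are used [18]–[20]. Suppose that $F(e,0)=0$ and

$$|F(e,p)-F(e',p')|\le L|e-e'||p|+L|p-p'|.$$

Then $\partial_sw=F(e,\nabla w)$, $w(0,e)=|e|$, has a unique viscosity solution that is uniformly continuous on each strip $[0,H]\times\mathbb R^n$. It is $\exp(Ls)$-Lipschitz in $e$. Comparison holds between uniformly continuous subsolutions and supersolutions.

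If a smooth $\varphi$ touches $w$ from above at a point with $s>0$, then $\partial_s\varphi\le F(e,\nabla\varphi)$ there. Touching from below gives the reverse inequality. Both statements remain valid at $s=H$ for touching within the strip.

## III. Dynamics and Control Objective

Consider (1) with $x\in\mathbb R^n$, a reference $x_d$, and the tracking error $e=x-x_d$. Fix a design domain $\mathcal D=\{|e|\le\chi_0\}$ with $|e(0)|<\chi_0$.

**Assumption 1.** The maps $f,g_1,g_2$ are locally Lipschitz, and $g_1(x)$ has full row rank for every $x$.

**Assumption 2.** The signals $x_d$ and $\Sigma$ are bounded and Lipschitz.

The error satisfies

$$\mathrm de=(b+gu)\,\mathrm dt+\sigma\,\mathrm d\omega ,$$

where $b=f(x_d+e)-\dot x_d$, $g=g_1(x_d+e)$, and $\sigma=g_2(x_d+e)\Sigma$. Put $a=\sigma\sigma^\top$, which may be singular.

On $[0,\infty)\times\mathcal D$ these coefficients are bounded, $g$ and $a$ are Lipschitz in $(t,e)$, and $|g^\top p|\ge g_0|p|$ for some $g_0>0$. Extend $g$ and $a$ to all $e$ by radial projection onto $\mathcal D$. All estimates below use only a bound on $b$.

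An input is *admissible* if it is progressively measurable and (1) has a continuous solution, up to a possible explosion. It may use the true model and the whole reference. After an explosion, set $|e|=\infty$.

Define

$$F(t,e,p)=\frac{p^\top a(t,e)p}{2\,|g(t,e)^\top p|},\qquad F(t,e,0)=0 .$$

This function is nonnegative, even, and positively homogeneous of degree one in $p$. In general it is not convex. For some $L\ge1$,

$$|F(t,e,p)-F(t',e',p')|\le L\big(|t-t'|+|e-e'|\big)|p|+L|p-p'|.$$

For each frozen $t$, let $w(t;s,e)$ be the viscosity solution of

$$\partial_sw=F(t,e,\nabla_ew),\qquad w(t;0,e)=|e|.\tag{2}$$

Informally, $w$ is the error that the noise can force against inputs of size $M$, through an event of probability $\exp(-Ms)$.

Comparison has three consequences.

- $|e|\le w\le|e|+Ls$, and $w$ is nondecreasing in $s$.
- If another such Hamiltonian satisfies $\hat F\le F+\iota|p|$ at time $t$, its solution satisfies
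$$\hat w\le w+\iota s\exp(Ls).\tag{3}$$
- For bounded $s$, $w$ is Lipschitz in $(t,s,e)$. The dependence on $t$ follows from (3).

For a continuous path $\gamma$ in $\mathbb R^n$ and an integer $k\ge0$, define the *escape exponent*

$$h_k(\gamma,\chi)=\inf\big\{s\ge0:\ w(t;s,\gamma(t))\ge\chi\ \text{ for some }t\in[k,k+1]\big\}\in[0,\infty].$$

The infimum is attained when finite. Given $\varepsilon,S>0$, choose $d=d(\varepsilon,S)\in(0,1]$ such that $w(t;s+d,e)<w(t;s,e)+\varepsilon$ for all $s\le S$. Then

$$|\gamma|\le\chi\text{ on }[k,k+1]\quad\Longrightarrow\quad h_k(\gamma,\chi+\varepsilon)\ge\big(h_k(\gamma,\chi)\wedge S\big)+d .\tag{4}$$

A *saturation schedule* is a sequence with $M_k\le M_{k+1}\le M_k+1$. An input obeys it if $|u|\le M_k$ almost everywhere on each $[k,k+1)$.

**Definition 1.** Fix an integer $k_0$, a state $e(k_0)=e_0$, and an integer or infinite horizon $N>k_0$. The *optimal escape risk* is

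$$\vartheta_N(\chi)=\inf_u\ \mathrm P\big(|e(t)|\ge\chi\text{ for some }t\in[k_0,N]\big),$$

where $u$ ranges over admissible inputs that obey the schedule.

The objective is to determine this risk and the best ultimate bound. The answers are expressed through

$$J_N(\chi)=\inf_{\gamma(k_0)=e_0}\ \sum_{k=k_0}^{N-1}\exp\big(-M_kh_k(\gamma,\chi)\big),\tag{5}$$

$$\chi^*(\kappa)=\inf\Big\{\chi>0:\ \sum_{k\ge2}k^{-\kappa h_k(\gamma,\chi)}<\infty\ \text{ for some continuous }\gamma\Big\}.\tag{6}$$

Neither depends on $f$. The path $\gamma=0$ shows that $\chi^*(\kappa)\le L/\kappa$.

## IV. Control Design

### A. Feedback for a Given Diffusion Model

Fix $0<\varepsilon<\chi\le\chi_0$, $S>0$, and a continuous path with $|\gamma|\le\chi-\varepsilon$. Put

$$s_k=h_k(\gamma,\chi-\varepsilon)\wedge S,\qquad H=S+1 .$$

The proof of Lemma 2 supplies a Lipschitz path $\tilde\gamma$ with $\tilde\gamma(k)=\gamma(k)$, and positive constants $\Lambda,\alpha,\delta_1,\delta_2,\rho$. None of them depends on $f$. With $\psi(v)=\exp(\Lambda(v-\chi+\varepsilon/2))$, define

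$$V_1(t,e)=H\wedge\min_{r\in[0,H],\,z}\Big\{H-r+\psi(w(t;r,z))+\frac{|e-z|^2}{2\delta_1}\Big\},$$

$$V_2(t,e)=\inf_\Gamma\ \max_{0\le v\le\ell}\big\{V_1(t,\Gamma(v))+\alpha v\big\},$$

$$V(t,e)=\min_z\Big\{V_2(t,z)+\frac{|e-z|^2}{2\delta_2}\Big\}.\tag{7}$$

Here $\Gamma:[0,\ell]\to\mathbb R^n$ ranges over the 1-Lipschitz curves from $e$ to $\tilde\gamma(t)$, with any $\ell\ge0$.

The function $V_1$ is a barrier, but its local minima could trap the state while the reference moves on. The function $V_2$ fills these traps and slopes toward $\tilde\gamma$.

Let $p(t,e)=(e-z)/\delta_2$, where $z$ is the lexicographically least minimizer in (7). Sample the state at the times

$$t_{i+1}=\min\big\{t>t_i:\ t\in\mathbb Z\ \text{ or }\ t-t_i+|e(t)-e(t_i)|=\rho\big\}.\tag{8}$$

A subscript $i$ denotes evaluation at $(t_i,e(t_i))$. On $[t_i,t_{i+1})\subset[k,k+1)$, apply

$$u=-M_k\frac{g_i^\top p_i}{|g_i^\top p_i|},\qquad\text{with }u=0\text{ if }p_i=0 .\tag{9}$$

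### B. Homing Law

For a target $\xi$ with $|\xi|<\chi_0$ and a level $M$, let

$$u=-(k_hM+\beta)\,g^+(e-\xi),\qquad k_h=\frac{g_0}{2\chi_0},\qquad\beta=\Big(\max\Big\{0,\frac1{\chi_0^2-|e|^2}-t\Big\}\Big)^2.\tag{10}$$

When $\beta=0$, this input satisfies $|u|\le M$.

### C. Deep Neural Network Supervisor

**Assumption 3.** There are a known bounded Lipschitz signal $y$ and an unknown continuous map $\Sigma_0$ such that $\Sigma(t)-\Sigma_0(y(t))\to0$.

This covers an unknown convergent $\Sigma$, an unknown asymptotically periodic $\Sigma$ of known period, and any known $\Sigma$ satisfying Assumption 2.

The *dictionary* consists of the models $\hat a=\Phi\Phi^\top+qI$, where $\Phi=\Phi(x_d(t)+e,y(t))$ is an $n\times n$ matrix-valued DNN and $q>0$ is rational. Approximating the square root of the limiting covariance shows that, for every $\iota>0$, some model satisfies

$$a\preceq\hat a\preceq a+\iota I\quad\text{on }\mathcal D,\text{ for all large }t.\tag{11}$$

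Hats denote quantities computed with $\hat a$ in place of $a$.

Fix $\kappa>0$ and $S=2/\kappa$. A *candidate* is a triple $(\hat a,\chi,\varepsilon)$ with rational $0<\varepsilon<\chi<\chi_0$ and $\chi-\varepsilon>\hat\chi^*(\kappa)$. The number $\chi$ is its *radius*.

For each candidate, fix a path with $\sum_kk^{-\kappa\hat h_k(\gamma,\chi-\varepsilon)}<\infty$. Convergence forces $|\gamma|<\chi-\varepsilon$ at all large times. After changing an initial segment, this holds everywhere, and Section IV-A provides a feedback.

List the candidates so that each appears infinitely often. The $i$th entry is *admitted* at time $2^i$, for $i\ge1$. The controller works in rounds. A round starting at time $\tau$ proceeds as follows, with $M=\kappa\log\max(\tau,2)$.

1. Select the earliest entry of least radius among those admitted and not deleted. If there is none, use (10) with $\xi=0$ until the next admission, and end the round.
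2. Let $k_0$ be the integer in $[\tau+1,\tau+2)$. Use (10) with $\xi=\gamma(k_0)$ until time $k_0$.
3. From time $k_0$, use the entry's feedback (9) with $M_k=\kappa\log k$. As soon as $|e|\ge\chi$, delete the entry and end the round. Also end the round as soon as some entry has been admitted since time $\tau$.

Step 3 may have zero length. The controller uses only $\kappa,\chi_0,g_1,x_d,y$, and the measured state.

## V. Stability Analysis

The following lemmas are proved in the Appendix. Their constants depend only on the fixed parameters and on the bounds and Lipschitz constants of the coefficients.

**Lemma 1 (Escape).** *Let $0<\chi\le\chi_0$ and $\varepsilon,S,\nu>0$. There is $\bar M$ with the following property. Let $M\ge\bar M$ and $s\in[0,S]$, let the input be admissible, and let $\tau$ be a bounded stopping time. On the event*

$$\{|e(\tau)|<\chi,\ \ w(\tau;s,e(\tau))\ge\chi+\varepsilon\},$$

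*the conditional probability of failure during $[\tau,\tau+1]$, given $\mathbb F_\tau$, is at least $\exp(-M(s+\nu))$. Failure means that $|e|$ reaches $\chi$, or that $|u|>M$ on a set of positive measure.*

**Lemma 2 (Confinement).** *In the setting of Section IV-A, there are $\bar M,c,\rho_0>0$, independent of $\gamma$ and $k_0$, with the following property. Let $M_k$ be nondecreasing with $M_{k_0}\ge\bar M$. If (9) is applied from time $k_0$, then on the event $|e(k_0)-\gamma(k_0)|\le\rho_0$,*

$$\mathrm P\big(|e|\text{ reaches }\chi\text{ during }[k_0,N]\ \big|\ \mathbb F_{k_0}\big)\le\sum_{k=k_0}^{N-1}\exp\big(-M_k(s_k+c)\big).$$

*The same holds if the feedback and the $s_k$ are computed from a bounded Lipschitz model that dominates the true covariance from time $k_0$ on.*

**Lemma 3 (Homing).** *Let (10) be applied from a finite stopping time $\tau$ with $|e(\tau)|<\chi_0$, where $\xi$ and $M\ge\kappa\log2$ are $\mathbb F_\tau$-measurable. Then $|e|$ almost surely does not reach $\chi_0$. Moreover,*

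$$e(t)=\phi(t)e(\tau)+(1-\phi(t))\xi+\zeta(t),\qquad0\le\phi(t)\le\exp(-k_hM(t-\tau)),$$

*and, for every $\varepsilon>0$,*

$$\mathrm P\Big(\sup_{[\tau,\tau+2]}|\zeta|\ge\varepsilon\ \Big|\ \mathbb F_\tau\Big)\le C(1+M)\exp(-cM\varepsilon^2).$$

The first main result is the escape-risk formula.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $0<\varepsilon<\chi\le\chi_0$ and $S>0$. There is $\bar M$ such that, for every $k_0$, every $|e_0|<\chi$, every schedule with $M_{k_0}\ge\bar M$, and every horizon $N\le\infty$,*

$$1-\exp\big(\Delta_N-J_{N-1}(\chi+\varepsilon)\big)\ \le\ \vartheta_N(\chi)\ \le\ J_N(\chi-\varepsilon)+\Delta_N ,\tag{12}$$

*provided that $\Delta_N=\sum_{k=k_0}^{N-1}\exp(-SM_k)$ is finite.*

*Proof.* For the upper bound, consider a path whose sum in $J_N(\chi-\varepsilon)$ is less than one; if there is none, the bound is trivial. Such a path stays in the ball of radius $\chi-\varepsilon$ on $[k_0,N]$. Extend it by constants and apply Lemma 2, noting that

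$$\exp(-M_ks_k)\le\exp\big(-M_kh_k(\gamma,\chi-\varepsilon)\big)+\exp(-SM_k).$$

For the lower bound, take any admissible input. Let $\mathcal S_t$ be the event that, on $[k_0,t]$, $|e|<\chi$ and the schedule is obeyed. Put $d=d(\varepsilon/2,S)$, and consider the finitely many levels $r_j=jd/4\le S$, $j\ge0$.

Let $I_{k,j}$ indicate that $w(t;r_j,e(t))\ge\chi+\varepsilon/2$ for some $t\in[k,k+1]$. Put

$$\pi_{k,j}=\exp\big(-M_{k+1}(r_j+d/4)\big).$$

Apply Lemma 1 at the first such time, with level $M_{k+1}$ and $\nu=d/4$. Since $(1-\pi)\exp(\pi)\le1$,

$$\mathrm E\big[1_{\mathcal S_{k+2}}\exp(\pi_{k,j}I_{k,j})\ \big|\ \mathbb F_k\big]\le1_{\mathcal S_k}.$$

Fix $j$ and the parity of $k$, and iterate this inequality over $k_0\le k\le N-2$. Let $m$ be the number of pairs consisting of a level and a parity. Hölder's inequality over these $m$ classes gives

$$\mathrm E\Big[1_{\mathcal S_N}\exp\Big(\frac1m\sum_{k,j}\pi_{k,j}I_{k,j}\Big)\Big]\le1 .$$

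Monotone convergence covers $N=\infty$.

On $\mathcal S_N$, write $h=h_k(e,\chi+\varepsilon)$ for the exponent of the sample path itself. Suppose that $h\le S$. Then (4) gives $h_k(e,\chi+\varepsilon/2)\le h-d$. Choose $r_j\in[h-d,h-3d/4]$. Then $I_{k,j}=1$, and for large $\bar M$,

$$\pi_{k,j}\ge\exp\big(-(M_k+1)(h-d/2)\big)\ge\exp(M_kd/2-S)\exp(-M_kh)\ge m\exp(-M_kh).$$

If instead $h>S$, then $\exp(-M_kh)\le\exp(-SM_k)$. Therefore

$$\mathrm E\Big[1_{\mathcal S_N}\exp\Big(\sum_{k=k_0}^{N-2}\exp\big(-M_kh_k(e,\chi+\varepsilon)\big)-\Delta_N\Big)\Big]\le1 .\tag{13}$$

The sample path is a competitor in (5), so the sum is at least $J_{N-1}(\chi+\varepsilon)$. This proves (12). ∎

Inequality (13) holds for every admissible input and for a random state at time $k_0$. It leads to the second main result.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $\kappa>0$.*

*(i) For every admissible input, almost surely on the event $\limsup_{t\to\infty}|u(t)|/\log t\le\kappa$,*

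$$\limsup_{t\to\infty}|e(t)|\ge\chi^*(\kappa)\wedge\chi_0 .$$

*(ii) Let Assumption 3 also hold. Under the controller of Section IV-C, almost surely $|e(t)|<\chi_0$ for all $t\ge0$. If $\chi^*(\kappa)<\chi_0$, then almost surely*

$$|u(t)|\le\kappa\log t\ \text{ for all large }t,\qquad\limsup_{t\to\infty}|e(t)|=\chi^*(\kappa).$$

*Proof of (i).* Fix $0<\chi<\chi^*(\kappa)\wedge\chi_0$ and $\varepsilon\in(0,\chi)$ with $\chi+2\varepsilon<\chi^*(\kappa)$. Put

$$S=2/\kappa,\qquad d=d(\varepsilon,S),\qquad\kappa'=\kappa(1+d/S).$$

For large $k_0$, the sequence $M_k=\kappa'\log k$ is a schedule to which (13) applies, with $\Delta_\infty<\infty$. Write $h_k'=h_k(e,\chi+\varepsilon)$. By (13), $\sum_kk^{-\kappa'h_k'}<\infty$ almost surely on $\mathcal S_\infty$. On that event, (4) gives

$$\kappa h_k(e,\chi+2\varepsilon)\ge\kappa\big((h_k'\wedge S)+d\big)\ge\kappa'(h_k'\wedge S).$$

Since $\kappa'S>2$, the series in (6) converges for the sample path at radius $\chi+2\varepsilon$. This contradicts the definition of $\chi^*(\kappa)$. Hence $\mathrm P(\mathcal S_\infty)=0$ for every large $k_0$.

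The event on which $\limsup|e|<\chi$ and $\limsup|u|/\log t\le\kappa$ is contained in the union of these null events. Letting $\chi$ increase through rationals proves (i).

*Proof of (ii).* Each round ends with a deletion or contains a new admission. Thus at most $2i+1$ rounds start before time $2^{i+1}$, and the start $\tau_m$ of round $m\ge2$ satisfies

$$\tau_m\ge2^{(m-1)/2}.\tag{14}$$

In Step 3 the input is locally bounded in time, so the sampling times do not accumulate. The closed loop is therefore obtained by concatenating solutions of locally Lipschitz equations. Lemma 3 covers the homing phases, and Step 3 ends when the selected radius is reached. Hence $|e|<\chi_0$ for all time.

Now suppose that $\chi^*(\kappa)<\chi_0$. Call a candidate *good* if its model dominates $a$ at all large times. If $\hat a$ satisfies (11), then (3) gives $\hat w\le w+C\iota$ for $s\le S$ and large $t$. The constant $C$ is independent of the model. Consequently, for large $k$,

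$$\hat h_k(\gamma,\chi+C\iota)\ge h_k(\gamma,\chi)\wedge S ,$$

and so $\hat\chi^*(\kappa)\le\chi^*(\kappa)+C\iota$. Thus there are good candidates with radius less than any given number exceeding $\chi^*(\kappa)$. Fix a good candidate, with radius $\chi$.

Suppose that round $m$ selects a copy of it, with $m$ large. By Lemma 3, homing ends farther than $\rho_0$ from $\gamma(k_0)$ with conditional probability at most $C\tau_m^{-c}$. Otherwise, Lemma 2 bounds the conditional probability of deletion by

$$\sum_{k\ge k_0}k^{-\kappa(s_k+c)}\le k_0^{-\kappa c}\sum_{k\ge2}k^{-\kappa s_k}\le C\tau_m^{-\kappa c}.$$

By (14), these bounds are summable in $m$. The Borel–Cantelli lemma shows that only finitely many copies are deleted. Since infinitely many are admitted, a copy is available at all large times. Every selected entry therefore eventually has radius at most $\chi$.

Fix $\varepsilon'>0$. By Lemma 3, (14), and Borel–Cantelli, $|\zeta|\le\varepsilon'$ throughout every sufficiently late homing phase. Each late homing phase then ends within $2\varepsilon'$ of a target of norm at most $\chi$. Step 3 either has zero length or keeps $|e|\le\chi$. Hence each late round ends with $|e|\le\chi+2\varepsilon'$.

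The next homing phase stays within $\varepsilon'$ of the segment joining that point to its target. It therefore keeps $|e|\le\chi+3\varepsilon'$.

Letting $\varepsilon'\downarrow0$, and using a sequence of good candidates, gives $\limsup|e|\le\chi^*(\kappa)<\chi_0$. Thus $\beta=0$ at all large times, and then $|u|\le\kappa\log t$. Part (i) gives the reverse inequality for $\limsup|e|$. ∎

**Remark 1.** An additional input that is bounded while $e\in\mathcal D$ can be absorbed into $b$. The Lb-DNN input of [1], with projected weights, is of this kind. Adding the supervisor to it keeps the network inputs in a compact set with probability one. The ultimate bound is unchanged, and the input bound becomes $\kappa\log t+O(1)$.

**Corollary 1.** *Let Assumptions 1 and 2 hold. Suppose that $p^\top ap$ is bounded away from zero on $[0,\infty)\times\mathcal D$ for some fixed unit vector $p$. Then $\chi^*(\kappa)\ge c/\kappa$. For every admissible input, $\limsup|e|\ge\chi_0$ almost surely on the event $u=o(\log t)$.*

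*Proof.* For some $c>0$, the functions $\pm p\cdot e+cs$ are subsolutions of (2). Hence $w\ge cs$ and $h_k\le\chi/c$. The series in (6) diverges when $\chi\le c/\kappa$. Apply Theorem 2(i) along a sequence $\kappa\downarrow0$. ∎

On the event in [1, Thm. 1], both the error and the input remain bounded. For plants satisfying Corollary 1 with $\chi_0$ larger than the error bound claimed there, this event has probability zero. Its claimed probability, at least $1-\vartheta$, is therefore false whenever $\vartheta<1$.

**Corollary 2.** *Let Assumptions 1 and 2 hold, and let $a$ and $g$ be $T$-periodic in $t$. Define*

$$R(s)=\inf_\gamma\ \max_t\ w(t;s,\gamma(t)),$$

*over continuous paths whose period is a multiple of $T$. Then $\chi^*(\kappa)=R(1/\kappa)$.*

*Moreover, let $k_0=0$, $|e_0|<\chi\le\chi_0$, $M_k\equiv M$, and $N=\lceil\exp(sM)\rceil$ with $s>0$. As $M\to\infty$, $\vartheta_N(\chi)\to0$ if $\chi>R(s)$, and $\vartheta_N(\chi)\to1$ if $\chi<R(s)$.*

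*Proof.* The function $R$ is continuous, because $w$ is locally Lipschitz in $s$, uniformly in $(t,e)$. If $\chi>R(s)$, some periodic path has $h_k(\gamma,\chi)\ge s'>s$ for all $k$.

If $\chi<R(s)$, choose $s'<s$ with $R(s')>\chi$. Then there is $N_0$ such that every continuous path has $h_k(\gamma,\chi)\le s'$ at least once in any $N_0$ consecutive indices. Otherwise, some paths would satisfy $w(t;s',\gamma(t))<\chi$, and hence $|\gamma|<\chi$, on arbitrarily long intervals. By the pigeonhole principle, such a path takes arbitrarily close values at two times in $T\mathbb Z$. A linear correction closes it into a periodic path with $\max_tw<R(s')$, a contradiction.

With $s=1/\kappa$, these two facts determine (6).

For the second statement, use Theorem 1 with $S=2s$, so that $\Delta_N\to0$. If $\chi>R(s)$, take $\varepsilon$ small and join $e_0$ to the periodic path by a segment during $[0,1]$. This gives $J_N(\chi-\varepsilon)\to0$. If $\chi+\varepsilon<R(s)$, then

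$$J_{N-1}(\chi+\varepsilon)\ge\lfloor(N-1)/N_0\rfloor\exp(-Ms')\to\infty .\qquad∎$$

## VI. Examples

The examples are analytic and use Corollary 2. In each, $g_1=I$ and $f$ is any locally Lipschitz drift. When $F=v(t,e)|p|$, the standard control representation [19] identifies $w(t;s,e)$ as the largest norm reachable from $e$ in time $s$ at speed at most $v(t,\cdot)$.

**Example 1 (Constant covariance).** Let $a$ be constant, with largest eigenvalue $\bar a$ and corresponding unit eigenvector $p$. Comparison gives

$$|p\cdot e|+s\bar a/2\le w\le|e|+s\bar a/2 .$$

Hence $\chi^*(\kappa)=\bar a/(2\kappa)$ in every dimension.

**Example 2 (Scalar regulation).** Let $n=1$ and $a=a(e)>0$. For $|e|<\chi\le\chi_0$, the inequality $w(s,e)<\chi$ holds exactly when both $\int_e^\chi2/a$ and $\int_{-\chi}^e2/a$ exceed $s$. Thus, when $\chi^*<\chi_0$, it is determined by

$$\kappa\int_{-\chi^*}^{\chi^*}\frac{\mathrm de}{a(e)}=1 .$$

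The minimizing path rests at the median of the density $1/a$ on this interval. That point is generally not $e=0$.

**Example 3 (Tracking is harder than every frozen problem).** Let $n=2$, $\Sigma=I$, $\chi_0>A>1$, and

$$g_2(x)=\sqrt2\,\big(|\sin\pi x_1|+|\sin\pi x_2|\big)I .$$

The noise vanishes on $\mathbb Z^2$. For any constant reference, the path can rest at the nearest lattice point, so $\chi^*(\kappa)\le1/\sqrt2$ for every $\kappa$.

Now let $x_d=(A\sin\Omega t,0)$. If $|\gamma|<A-1$, then $x_d+\gamma$ must cross the line $x_1=1/2$. The speed $v$ is at least one along this line, so $w\ge s\wedge\chi_0$ at the crossing. Therefore

$$\chi^*(\kappa)\ge(A-1)\wedge\kappa^{-1}$$

for every $\Omega>0$, however slowly the reference moves.

## VII. Conclusion

For fully actuated plants satisfying Assumptions 1 and 2, the optimal escape risk at large saturation levels is governed by the path minimum (5). When the noise persists in a fixed direction, all-time confinement requires inputs that grow at least logarithmically along a sequence of times. Inside the design domain, the best ultimate bound at that scale is (6). It depends on the diffusion and the input matrix, and not on the drift. Under Assumption 3, it is attained without knowing the drift or the diffusion. Underactuated plants and bounds on the learning transient are not addressed.

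## Appendix

### A Common Itô Estimate

Let $W$ be Lipschitz, and let $p$ be a bounded Borel vector field. Suppose that at every point $(t,e)$ used as a sample,

$$W(t',e')\le W(t,e)+K|t'-t|+p(t,e)\cdot(e'-e)+K|e'-e|^2\quad\text{for all }(t',e').\tag{15}$$

Sample according to (8), with $\rho\le1$. On $[t_i,t_{i+1})$, set

$$Q(t)=W_i+K(t-t_i)+p_i\cdot(e(t)-e_i)+K|e(t)-e_i|^2 .$$

Then $W(t,e(t))\le Q(t)\le W_i+C\rho$, and $Q$ jumps only downward. By continuity of $e$, there are finitely many samples in bounded time.

Suppose that $e\in\mathcal D$, $|u|\le M$, $|\mu|\le2M$, and $M\ge1$. Between samples, the spatial gradient of $Q$ is $p_i+O(\rho)$ and its Hessian is $2KI$. Itô's formula gives the drift of $\exp(\mu Q)$ as

$$\exp(\mu Q)\Big[\mu\,p_i\cdot g_iu+\mu^2|g_i^\top p_i|\,F(t_i,e_i,p_i)+\mathcal E\Big],\qquad|\mathcal E|\le C\rho M^2+C_bM .\tag{16}$$

The constants are independent of $\rho$ and $M$, and only $C_b$ depends on the bound on $b$. If $\mu>0$ and the true covariance is dominated by the model used in $F$, then (16) is an upper bound for the drift.

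### Proof of Lemma 1

Put $H=S+2$. Choose $\eta\in(0,1/4]$ such that $(s+\eta)/(1-2\eta)\le s+\nu/2$ for all $s\le S$. For this proof only, let $\psi(v)=\exp(\Lambda(\chi+\varepsilon/2-v))$. Take $\Lambda$ so large that $\psi(\chi+\varepsilon)\le\eta$ and $\psi(\chi+\varepsilon/4)\ge H$. Define

$$W(t,e)=H\wedge\min_{r\in[0,H],\,z}\Big\{r+\psi(w(t;r,z))+\frac{|e-z|^2}{2\delta}\Big\}.$$

Replacing $\psi$ by $\psi\wedge H$ does not change $W$. The function $(\psi\wedge H)\circ w$ has a Lipschitz constant $K_1$ in $(t,z)$, uniformly in $r\le H$. Thus $W$ is Lipschitz. Where $W<H$, a Borel choice of minimizer $(r,z)$ gives $p=(e-z)/\delta$ satisfying $|p|\le K_1$ and (15). Choose $\delta$ with $K_1\delta\le\varepsilon/4$ and $LK_1^2\delta\le\eta$.

Suppose that $W(t,e)<H$ and $|e|\le\chi$. Then $r<H$. Also $r>0$, since $r=0$ would give $\psi(|z|)\ge\psi(\chi+\varepsilon/4)\ge H$. As $\psi$ is decreasing, the smooth function

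$$\varphi(r',z')=\psi^{-1}\Big(W(t,e)-r'-\frac{|e-z'|^2}{2\delta}\Big)$$

touches $w(t;\cdot,\cdot)$ from above at $(r,z)$. At that point $\partial_r\varphi>0$ and $\nabla\varphi=-(\partial_r\varphi)p$. The subsolution inequality, with evenness and homogeneity, gives $F(t,z,p)\ge1$. Hence

$$F(t,e,p)\ge1-\eta,\qquad|p|\ge1/(2L).$$

Start sampling at $\tau$ and put $\lambda=M/(1-2\eta)$. Stop at failure, when $W$ reaches $S+1$, or at time $\tau+1$, whichever comes first. Before stopping, the bracket in (16), with $\mu=-\lambda$, is at least

$$\lambda|g_i^\top p_i|\big(\lambda(1-\eta)-M\big)-|\mathcal E|=\eta\lambda^2|g_i^\top p_i|-|\mathcal E|\ge cM^2 .$$

The last inequality holds after choosing $\rho$ small and then $\bar M$ large. Therefore the stopped process $\exp(-\lambda Q-cM^2(t-\tau))$ is a bounded submartingale; its jumps are upward.

Taking $r=s$ and $z=e(\tau)$ shows that $Q(\tau)\le s+\eta$. Since $Q\ge W\ge0$, optional stopping gives

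$$\exp(-\lambda(s+\eta))\le\mathrm P(\text{failure}\mid\mathbb F_\tau)+\exp(-\lambda(S+1))+\exp(-cM^2).$$

For large $M$, uniformly in $s\le S$, the last two terms total at most half of the left side. The failure probability is then at least $\frac12\exp(-M(s+\nu/2))\ge\exp(-M(s+\nu))$. ∎

### Proof of Lemma 2

Set

$$d=d(\varepsilon/8,S),\qquad\eta=\frac d{8(S+2)},\qquad\alpha=\frac\eta L,\qquad\Lambda=\frac4\varepsilon\log\frac1\eta .$$

Then $\psi(\chi-3\varepsilon/4)=\eta$ and $\psi(\chi-\varepsilon/4)=1/\eta\ge H$.

*Step 1: A Lipschitz path.* Cover the ball of radius $\chi$ by finitely many closed cubes of diameter $\varepsilon_0$. Divide each $[k,k+1]$ into the same number of equal subintervals, of length at most $\varepsilon_0$.

On a subinterval, the cubes met by $\gamma$ have a connected union. The endpoints of $\gamma$ can thus be joined by a polygon in that union with at most one segment per cube. Let $\tilde\gamma$ traverse this polygon at constant speed. Its Lipschitz constant is bounded independently of $\gamma$, and $\tilde\gamma(k)=\gamma(k)$.

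Each point $(t,\tilde\gamma(t))$ is within $2\varepsilon_0$ of some $(t',\gamma(t'))$ with $t'$ in the same subinterval. Also $w(t';s_k,\gamma(t'))\le\chi-\varepsilon$. For small $\varepsilon_0$, it follows that

$$w(t;s_k+d,\tilde\gamma(t))\le\chi-3\varepsilon/4,\qquad t\in[k,k+1].\tag{17}$$

*Step 2: Properties of $V_1$.* As in Lemma 1, $V_1$ has a Lipschitz constant $K_1$ independent of $\delta_1$. Where $V_1<H$, a minimizer $(r,z)$ has $r>0$, and $q=(e-z)/\delta_1$ satisfies $|q|\le K_1$ and

$$V_1(t,e')\le V_1(t,e)+q\cdot(e'-e)+\frac{|e'-e|^2}{2\delta_1}.\tag{18}$$

Choose $\delta_1$ with $K_1\delta_1\le\varepsilon/4$ and $LK_1^2\delta_1\le\eta$. Now $\psi$ is increasing, so

$$\varphi(r',z')=\psi^{-1}\Big(V_1(t,e)-H+r'-\frac{|e-z'|^2}{2\delta_1}\Big)$$

touches $w$ from below at $(r,z)$ within the strip $r'\le H$. There $\partial_r\varphi>0$ and $\nabla\varphi=(\partial_r\varphi)q$. The supersolution inequality gives $F(t,z,q)\le1$, and hence

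$$F(t,e,q)\le1+\eta .\tag{19}$$

If $|e|\ge\chi$ and $V_1<H$, then $w(t;r,z)\ge|z|\ge\chi-\varepsilon/4$, so $\psi\ge H$. This is impossible. Combining this observation with (17) gives

$$V_1=H\ \text{ for }|e|\ge\chi,\qquad V_1(t,\tilde\gamma(t))\le H-s_k-d+\eta\ \text{ for }t\in[k,k+1].\tag{20}$$

*Step 3: Properties of $V_2$.* Clearly $V_2\ge V_1$, with equality at $\tilde\gamma(t)$. Prepending a segment to a curve gives

$$V_2(t,z')\le\max\Big\{V_2(t,z),\ \max_{[z,z']}V_1(t,\cdot)\Big\}+\alpha|z'-z| .\tag{21}$$

Thus $V_2$ is Lipschitz in space. Appending the segment from $\tilde\gamma(t)$ to $\tilde\gamma(t')$ shows that it is Lipschitz in time. Let $K_2$ be a common constant, independent of $\gamma$.

If $0<\ell<|z-\tilde\gamma(t)|$, deleting the initial part of length $\ell$ from a nearly optimal curve gives

$$\min_{|z'-z|\le\ell}V_2(t,z')\le V_2(t,z)-\alpha\ell .\tag{22}$$

*Step 4: Properties of $V$.* Choose $\delta_2$ with $LK_2^2\delta_2\le\eta$. Then $V$ is Lipschitz and satisfies (15), with $|p|\le K_2$, and

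$$V_2-\eta/2\le V\le V_2 .$$

Suppose that $V(t,e)<H$, and let $z$ be the minimizer in (7). Then $V_1(t,z)\le V_2(t,z)<H$, and

$$V_2(t,z')\ge V_2(t,z)+p\cdot(z'-z)-\frac{|z'-z|^2}{2\delta_2}.\tag{23}$$

Let $q$ be the vector from Step 2 at the point $(t,z)$. Combine (18), (21), and (23) with $z'=z+\ell v$, and let $\ell\downarrow0$. This gives

$$p\cdot v\le\max(q\cdot v,0)+\alpha|v|\qquad\text{for all }v .$$

The right side is the support function of the segment $[0,q]$ enlarged by a ball of radius $\alpha$. Hence $|p-\theta q|\le\alpha$ for some $\theta\in[0,1]$. Homogeneity and (19) give $F(t,z,p)\le1+2\eta$, and therefore

$$F(t,e,p)\le1+3\eta .\tag{24}$$

If $z\ne\tilde\gamma(t)$, then (22) and (23) give $|p|\ge\alpha$. If $z=\tilde\gamma(t)$, then (20) bounds $V$. Thus, for $t\in[k,k+1]$,

$$|p|\ge\alpha\qquad\text{or}\qquad V(t,e)\le H-s_k-d+2\eta .\tag{25}$$

*Step 5: The probability bound.* Use the common estimate with $W=V$. Put $\lambda_k=M_k/(1+4\eta)$ and

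$$Y=\exp\big(\lambda_k(Q-H+\eta)\big)\quad\text{on }[k,k+1).$$

Stop when $V$ reaches $H-\eta$. By (20), this happens no later than the time at which $|e|$ reaches $\chi$. At the stopping time, $Y\ge1$. Until then, all jumps of $Y$ are downward, including those at integer times, because $\lambda_k$ is nondecreasing and $V\le H-\eta$.

By (9) and (24), the bracket in (16), with $\mu=\lambda_k$, is at most

$$-\eta\lambda_k^2|g_i^\top p_i|+|\mathcal E| .$$

Choose $\rho$ small, independently of $b$, and then $\bar M$ large. The bracket is then nonpositive whenever $|p_i|\ge\alpha$, and $Q\le V_i+\eta$. In the other case of (25), the drift of $Y$ is at most

$$CM_k^2\exp\big(-\lambda_k(s_k+d-4\eta)\big).$$

With $\rho_0=\eta/K_2$, the initial value satisfies $Y(k_0)\le\exp(-\lambda_{k_0}(s_{k_0}+d-4\eta))$. Optional stopping bounds the exit probability by

$$\sum_{k=k_0}^{N-1}(1+CM_k^2)\exp\big(-\lambda_k(s_k+d-4\eta)\big).$$

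The choice of $\eta$ gives $(s_k+d-4\eta)/(1+4\eta)\ge s_k+d/2$. The lemma follows with $c=d/4$, after enlarging $\bar M$.

Only the upper bound in (16) was used. The proof therefore also applies when the model dominates the true covariance. ∎

### Proof of Lemma 3

Condition on $\mathbb F_\tau$. Put $K(t)=k_hM+\beta$ and $D=\chi_0^2-|e|^2$. The drift of $-\log D$ is at most

$$CD^{-2}-2K(t)D^{-1}\,e\cdot(e-\xi).$$

Near the boundary, $e\cdot(e-\xi)$ is bounded below by a positive constant. On a bounded time interval, $\beta\ge D^{-2}/4$ sufficiently near the boundary. The drift is thus bounded above on bounded time intervals. Stopping at the levels of $-\log D$ shows that the boundary is not reached.

Let $\phi(t)=\exp(-\int_\tau^tK)$, and define $\zeta$ by the identity in the lemma. Then $\zeta(\tau)=0$ and

$$\mathrm d\zeta=(b-K\zeta)\,\mathrm dt+\sigma\,\mathrm d\omega .$$

Since $K\ge k_hM$, Itô's formula and Young's inequality show that, for small $c$, the drift of $\exp(cM|\zeta|^2)$ is at most

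$$cM\exp(cM|\zeta|^2)\big(C-k_hM|\zeta|^2\big)\le C'M .$$

Stopping when $|\zeta|=\varepsilon$, or at time $\tau+2$, gives the stated bound. ∎

## References

[1] S. Akbari, C. F. Nino, O. S. Patil, and W. E. Dixon, "Lyapunov-based deep neural networks for adaptive control of stochastic nonlinear systems," arXiv:2412.21095.

[2] H. Deng, M. Krstić, and R. J. Williams, "Stabilization of stochastic nonlinear systems driven by noise of unknown covariance," *IEEE Trans. Autom. Control*, vol. 46, 2001.

[3] H. J. Kushner, *Stochastic Stability and Control*. Academic Press, 1967.

[4] A. Clark, "Control barrier functions for stochastic systems," *Automatica*, vol. 130, 2021.

[5] O. So, A. Clark, and C. Fan, "Almost-sure safety guarantees of stochastic zero-control barrier functions do not hold," arXiv:2312.02430.

[6] Y. Nishimura and K. Hoshino, "Control barrier functions for stochastic systems with quantitative evaluation of probability," arXiv:2209.08728.

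[7] Q.-C. Pham, B. Mallein, and J.-J. Slotine, "Tight estimates of exit and containment probabilities for nonlinear stochastic systems," arXiv:1910.03724.

[8] B. Xue, "Sufficient and necessary smooth barrier-like conditions for continuous-time finite-horizon safety verification," arXiv:2611.04888.

[9] W. H. Fleming and C.-P. Tsai, "Optimal exit probabilities and differential games," *Appl. Math. Optim.*, vol. 7, 1981.

[10] P. Dupuis and H. J. Kushner, "Minimizing escape probabilities: A large deviations approach," *SIAM J. Control Optim.*, vol. 27, 1989.

[11] P. Dupuis and W. M. McEneaney, "Risk-sensitive and robust escape criteria," *SIAM J. Control Optim.*, vol. 35, 1997.

[12] M. Boué and P. Dupuis, "Risk-sensitive and robust escape control for degenerate diffusion processes," *Math. Control Signals Syst.*, vol. 14, 2001.

[13] B. Hajek, "Cooling schedules for optimal annealing," *Math. Oper. Res.*, vol. 13, 1988.

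[14] F. H. Clarke, Yu. S. Ledyaev, E. D. Sontag, and A. I. Subbotin, "Asymptotic controllability implies feedback stabilization," *IEEE Trans. Autom. Control*, vol. 42, 1997.

[15] B. Mårtensson, "The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization," *Syst. Control Lett.*, vol. 6, 1985.

[16] M. Fu and B. R. Barmish, "Adaptive stabilization of linear systems via switching control," *IEEE Trans. Autom. Control*, vol. 31, 1986.

[17] M. Leshno, V. Ya. Lin, A. Pinkus, and S. Schocken, "Multilayer feedforward networks with a nonpolynomial activation function can approximate any function," *Neural Networks*, vol. 6, 1993.

[18] M. G. Crandall and P.-L. Lions, "Viscosity solutions of Hamilton–Jacobi equations," *Trans. Amer. Math. Soc.*, vol. 277, 1983.

[19] M. Bardi and I. Capuzzo-Dolcetta, *Optimal Control and Viscosity Solutions of Hamilton–Jacobi–Bellman Equations*. Birkhäuser, 1997.

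[20] L. C. Evans, *Partial Differential Equations*, 2nd ed., Ch. 10. American Mathematical Society, 2010.
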